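# Joint eigenvalue densities of invariant non-Hermitian ensembles are wave packets of Calogero–Sutherland scattering states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint eigenvalue densities of complex symmetric and complex self-dual random matrices were recently found for the Gaussian weight. We remove the Gaussian assumption. We obtain the normalized density, at every matrix size, for every ensemble that is invariant under unitary congruence and whose matrices are almost surely invertible and not proportional to a unitary. The density is a Fourier integral of two scattering states of the hyperbolic Calogero–Sutherland model, one holomorphic and one antiholomorphic. The ensemble enters only through the spherical transform of its singular values. The integral converges as a distribution in general, and absolutely when this transform is integrable. Prescribed singular values, heavy-tailed weights, and products of two independent matrices are all covered.

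*Introduction.—* Non-Hermitian random matrices model the spectra of open chaotic systems. Their behavior under transposition sorts the bulk level correlations into three classes [1]. These are represented by unconstrained complex (A), complex symmetric (AI†), and complex self-dual (AII†) matrices.

Class A is well understood at finite size, because the Schur decomposition stays inside the class. Ginibre solved the Gaussian ensemble [2]. Kieburg and Kösters expressed the joint eigenvalue density of any bi-unitarily invariant matrix density through its singular values [3]. Wei and Fyodorov computed the mean density at prescribed singular values, and remarked that applications usually call for the symmetric version of that problem [4].

In classes AI† and AII†, triangularization destroys the symmetry. Killip and Kozhan found the joint density when all singular values but one are equal [5]. For the Gaussian weight, there are results on characteristic polynomials [6] and on the mean density in class AI† [7]. Xiao, Chen, and Ryu then determined the full Gaussian joint density in both classes [8]. It is a Vandermonde power times a scattering state of the rational Calogero model, and it has since been applied to spacing ratios [9]. Their differential equations come from Gaussian integration by parts, which ties the result to that weight.

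In this Letter, we solve the problem for invariant ensembles with a general law of the singular values. The law needs neither a density nor finite moments. We exclude only singular matrices and multiples of unitary matrices. We keep the strategy of Ref. [8], which is to derive Calogero equations and then select a solution, but we obtain the equations from invariance alone. The result extends the forward map of Ref. [3] to both transposition classes.

*Invariant ensembles and exact solution.—* Let $N\ge2$, and set $\beta=2k=1,2,4$ in classes AI†, A, and AII†. Matrices have size $\kappa N$, where $\kappa=2$ in class AII† and $\kappa=1$ otherwise. The transposition classes are defined by $H=H^\sharp$, with $H^\sharp=H^{T}$ or $H^\sharp=JH^{T}J^{-1}$, $J=I_N\otimes i\sigma_y$.

An ensemble is *invariant* if its law is unchanged by $H\mapsto U\cdot H=UHU^\sharp$ for every unitary $U$. In class A, $U\cdot H$ means $U_1HU_2$ for a pair of unitaries. We write $z=(z_1,\dots,z_N)$ for the eigenvalues of $H$ and $s=(s_1,\dots,s_N)$ for those of $H^\dagger H$. Kramers pairs are always counted once.

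The solution has two ingredients. The first describes the singular values. Let $d_j(H)$ be the product of the $j$ eigenvalues of the upper left $\kappa j\times\kappa j$ block, and let $d^\lambda=\prod_jd_j^{\lambda_j-\lambda_{j+1}}$ with $\lambda_{N+1}=0$. Put $\delta_i=(N+1)/2-i$. The spherical function and the *spherical transform of the ensemble* are

$$
\varphi_\xi(s)=\int d\big(O(\operatorname{diag}s\otimes I_\kappa)O^{-1}\big)^{\xi-k\delta}\,dO,\qquad \chi(\xi)=\mathbb E\,\varphi_\xi(s). \tag{1}
$$

Here $O$ is Haar distributed in $\mathrm O(N)$, $\mathrm U(N)$, or $\mathrm{USp}(2N)$ for $\beta=1,2,4$. On $\operatorname{Re}\xi=k\delta$ the integrand is a phase, so $\chi$ exists there and $|\chi|\le1$.

The second ingredient is the Calogero–Sutherland Hamiltonian. With $z_i=e^{x_i}$, it reads

$$
\mathcal H_k=-\sum_i\partial_{x_i}^2+\sum_{i<j}\frac{2k(k-1)z_iz_j}{(z_i-z_j)^2}. \tag{2}
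$$

Let $\alpha$ run over the positive roots $\epsilon_i-\epsilon_j$, $i<j$, and let $Q_+$ be the set of their nonnegative integer combinations. In the region $\mathcal C=\{|z_1|>\dots>|z_N|>0\}$, the asymptotically free eigenfunction of energy $-\xi\cdot\xi$ is the Harish-Chandra series

$$
\Psi(z;\xi)=z^{-\xi}\sum_{\gamma\in Q_+}a_\gamma z^{-\gamma},\qquad
(\gamma\cdot\gamma+2\gamma\cdot\xi)\,a_\gamma=2k(k-1)\sum_{\alpha}\sum_{m\ge1}m\,a_{\gamma-m\alpha}. \tag{3}
$$

Here $a_0=1$, and $a_\gamma=0$ outside $Q_+$. With $\xi_{ij}=\xi_i-\xi_j$, we also put

$$
n(\xi)=\prod_{i<j}\frac{\Gamma(\xi_{ij}+k)\,\Gamma(\xi_{ij}+1-k)}{\Gamma(\xi_{ij})\,\Gamma(\xi_{ij}+1)},\qquad \Delta(z)=\prod_{i<j}(z_i-z_j). \tag{4}
$$

The symbol $\int_{(\eta)}[d\xi]$ denotes integration over $\operatorname{Re}\xi=\eta$ with measure $d^N\operatorname{Im}\xi/(2\pi)^N$.

**Theorem.** *Let $H$ be drawn from an invariant ensemble of class AI†, A, or AII†. Assume that almost surely $H$ is invertible and is not a multiple of a unitary matrix. Then the moduli $|z_i|$ are almost surely distinct. The permutation-symmetric joint eigenvalue density, relative to $\prod_id^2z_i$, is given on $\mathcal C$ by*

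$$
\boxed{\ \rho(z)=\frac{\Gamma(1+k)^N}{\pi^N\Gamma(1+kN)}\,
\frac{|\Delta(z)|^\beta}{\prod_i|z_i|^{k(N-1)+2}}
\int_{(k\delta)}\chi(\xi)\,n(\xi)\,\Psi(z;\xi)\,\Psi(\bar z;\xi)\,[d\xi]\ } \tag{5}
$$

*where $z^{-\xi}\bar z^{-\xi}=\prod_i|z_i|^{-2\xi_i}$. In general, Eq. (5) is an identity of distributions: the integral over $z$ against a test function in $C_c^\infty(\mathcal C)$ is taken first. If $\chi$ is integrable on the contour, the integral converges absolutely and $\rho$ is continuous on $\mathcal C$.*

For class A, $n=1$ and $\Psi=z^{-\xi}$. The density is then $|\Delta|^2$ times a function of the moduli, as found in Ref. [3].

For class AII†, the series can be summed: $\prod_{i<j}(1+\xi_{ij})\,\Psi=\mathcal Dz^{-\xi}$. Here $\mathcal D$ is the shift operator of Sec. I(c) below, a differential operator with rational coefficients. Therefore

$$
\rho(z)=\frac{2^N|\Delta(z)|^4}{\pi^N(2N)!\,\prod_i|z_i|^{2N}}\;\mathcal D\bar{\mathcal D}
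\int_{(2\delta)}\frac{\chi(\xi)\prod_i|z_i|^{-2\xi_i}}{\prod_{i<j}(\xi_{ij}^2-1)}\,[d\xi], \tag{6}
$$

where a barred operator acts on $\bar z$. The operator is the same for all ensembles, and it acts on a function of the moduli alone.

For class AI†, Eq. (5) consists of $N$ integrations of an explicit series. For the Gaussian weight, it evaluates the $N(N-1)/2$-dimensional noncompact orbital integral by which Ref. [8] expresses the density.

*Differential equations from invariance.—* Let $P_\lambda$ be the monic Jack polynomials with parameter $1/k$, evaluated on a matrix through its eigenvalues. Let $H_1,H_2$ be fixed matrices of the class and let $U$ be Haar distributed. With $\xi=\lambda+k\delta$, Schur orthogonality gives

$$
\mathbb E\Big[P_\lambda\big(H_1(U\cdot H_2)\big)\overline{P_\nu\big(H_1(U\cdot H_2)\big)}\Big]
=\delta_{\lambda\nu}\frac{n(\xi)}{n(k\delta)}\,\varphi_\xi(s(H_1))\,\varphi_\xi(s(H_2)). \tag{7}
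$$

Identities of this kind are classical [10], and were applied to these classes in Ref. [6]. The task is to recover a density from them.

For a symmetric function $u$ of the eigenvalues, let $(Mu)(s)$ be its average at fixed singular values. Let $D_q$ be the Calogero–Sutherland integrals of motion, labeled by symmetric polynomials $q$ through $D_qP_\lambda=q(\lambda+k\delta)P_\lambda$. Equation (7) implies

$$
MD_q=M\bar D_q=D_qM, \tag{8}
$$

where the last $D_q$ acts on $s$. This relation takes the place of Gaussian integration by parts.

*Solution by Calogero–Sutherland integrability.—* The two transposition classes require different arguments. Both are given in full in the Supplemental Material.

In class AI†, we decompose the ensemble into spherical functions. Each component induces a locally finite eigenvalue measure. By Eq. (8), this measure solves the Calogero–Sutherland equations in both $z$ and $\bar z$. Single-valuedness leaves one unknown amplitude, which we read off from widely separated singular values.

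In class AII†, we work in the opposite direction. For a smooth, compactly supported weight, we extend the right side of Eq. (6) across the eigenvalue collisions. A cancellation of residues leads to compact support of this extension. Its moments then identify it with the true law.

*Examples.—* For prescribed singular values, nonzero and not all equal, $\chi=\varphi_\xi(s)$. Equation (5) then gives the joint law of the eigenvalues of $\Sigma W$, where $\Sigma=\operatorname{diag}\sqrt s\otimes I_\kappa$ and $W$ belongs to the circular orthogonal, unitary, or symplectic ensemble.

For several weights the transform factorizes:

$$
\chi(\xi)=\prod_{i=1}^N\frac{m\big(\xi_i+k(N-1)/2\big)}{m\big(k(N-i)\big)}. \tag{9}
$$

| Ensemble | $m(\ell)$ |
|---|---|
| weight $\prod_is_i^{a}e^{-s_i}$, $a>-1$ | $\Gamma(\ell+a+1)$ |
| weight $\prod_i(1+s_i)^{-b}$, $b>1+2k(N-1)$ | $\Gamma(\ell+1)\,\Gamma(b-1-k(N-1)-\ell)$ |
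| product of two independent Gaussian matrices | $\Gamma(\ell+1)^2$ |

The Gaussian ensemble of Ref. [8] is the case $a=0$. The first two rows are the gamma and beta integrals of the cone of positive matrices [10, Ch. VII]. They apply because Lebesgue measure on the class and on the cone both induce $|\Delta(s)|^\beta ds$, up to a constant.

The third row is an instance of a general rule. If $H_1$ and $H_2$ are independent, belong to the same class, and satisfy the hypotheses of the Theorem, then the eigenvalues of $H_1H_2$ obey Eq. (5) with $\chi=\chi_1\chi_2$.

To see this, fix both sets of singular values. Consider the invariant ensemble whose $s$ is the spectrum of $\Sigma_1O\Sigma_2^2O^{-1}\Sigma_1$. It satisfies the hypotheses, and its transform is $\varphi_\xi(s(H_1))\varphi_\xi(s(H_2))$ by the product formula for spherical functions. By Eq. (7), its characteristic polynomial has the same mixed moments as that of $H_1H_2$. Both laws have compact support, so they coincide. Averaging over the singular values gives the rule.

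*Summary and outlook.—* The Calogero structure of classes AI† and AII† is a consequence of unitary invariance and persists beyond the Gaussian weight. Under the two nondegeneracy conditions of the Theorem, Eq. (5) converts any law of the singular values into the joint law of the eigenvalues. We have not treated large-$N$ limits, the inverse map, or classes with antiunitary symmetries.

## End Matter

### Appendix A: Two eigenvalues in class AII†

Let $r_i=|z_i|^2$, $z_{12}=z_1-z_2$, and $\zeta=(z_1+z_2)/z_{12}$. At $N=2$ and $k=2$, Eq. (3) sums to $\Psi=z^{-\xi}(\xi_{12}+\zeta)/(\xi_{12}+1)$. Hence

$$
n(\xi)\Psi(z;\xi)\Psi(\bar z;\xi)=r^{-\xi}\Big[1+\frac{2}{|z_{12}|^2}\Big(\frac{r_1}{\xi_{12}-1}-\frac{r_2}{\xi_{12}+1}\Big)\Big].
$$

For an ensemble in the table, write $m(\ell)=\int_0^\infty r^\ell v(r)\,dr$. Mellin inversion gives

$$
\rho=\frac{|z_{12}|^2}{6\pi^2m(0)m(2)}\Big[|z_{12}|^2v(r_1)v(r_2)+2\int_0^\infty(r_1e^t-r_2e^{-t})\,v(r_1e^t)\,v(r_2e^{-t})\,dt\Big].
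$$

For $v=e^{-r}$ this is $|z_{12}|^2(|z_{12}|^2+2)e^{-r_1-r_2}/(12\pi^2)$, which integrates to one and agrees with Ref. [8]. For the heavy-tailed weight, with $p=(1+r_1)(1+r_2)$, it gives $\rho\propto|z_{12}|^2p^{2-b}\big[|z_{12}|^2+2p/(b-3)\big]$.

## Supplemental Material

Section I lists the known results that we use. Section II proves Eqs. (7) and (8) and reduces the Theorem to a single identity. Sections III and IV prove that identity class by class.

We write

$$
\Lambda(z)=\Delta(z)\prod_iz_i^{-(N-1)/2},\qquad y_i=\log|z_i|^2,\qquad d^\times z=\prod_i\frac{d^2z_i}{\pi|z_i|^2}=\prod_i dy_i\frac{d\arg z_i}{2\pi}.
$$

A symmetric function of $z$ is regarded as a function of the elementary symmetric polynomials $e=(e_1,\dots,e_N)$, and *smooth* refers to these coordinates. They identify $\mathcal C$ with an open subset of $\mathbb C^N$. A real vector is *dominant* if its entries are nonincreasing. The letter $w$ denotes a permutation.

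### I. The Calogero–Sutherland model and the spherical transform

Let $c(\xi)$ be the multiple of $\prod_{i<j}\Gamma(\xi_{ij})/\Gamma(\xi_{ij}+k)$ with $c(k\delta)=1$.

**(a) Jack polynomials** [10, Ch. XI; 11, Sec. VI.10]. The $P_\lambda$, indexed by partitions with at most $N$ parts, form a basis of the symmetric polynomials. Each equals $\prod_je_j^{\lambda_j-\lambda_{j+1}}$ plus a combination of such products for partitions below $\lambda$ in dominance order. For $\xi=\lambda+k\delta$, one has $\varphi_\xi=c(\xi)P_\lambda$. In the circular ensemble, $\mathbb E\,P_\lambda\overline{P_\nu}=\delta_{\lambda\nu}n(\xi)/n(k\delta)$. The product (4) telescopes to

$$
n(k\delta)=\frac{\Gamma(1+kN)}{N!\,\Gamma(1+k)^N}.
$$

**(b) Integrals of motion** [12]. The $D_q$ are permutation-invariant differential operators with the same principal part as $q(\partial_x)$. Put $I_q=\Lambda^kD_q\Lambda^{-k}$. Its transpose with respect to $dx$ is $I_{q^-}$, where $q^-(\xi)=q(-\xi)$. For $q=\xi\cdot\xi$, one has $I_q=-\mathcal H_k$, and $D_q$ equals

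$$
D_2=\sum_i\partial_{x_i}^2+k\sum_{i<j}\coth\frac{x_i-x_j}{2}\,(\partial_{x_i}-\partial_{x_j})+k^2\delta\cdot\delta. \tag{S1}
$$

If no $\xi_{ij}$ with $i\ne j$ is an integer, the $N!$ functions $\Psi(z;w\xi)$ form a basis of the local holomorphic solutions on $\mathcal C$ of the system $I_q\psi=q(-\xi)\psi$.

**(c) Shift operator** [13, 14]. For $k=2$, there is a differential operator $\mathcal D$ with $I_q\mathcal D=\mathcal D\,q(\partial_x)$ for all $q$. Its coefficients are polynomials in the ratios $(z_i+z_j)/(z_i-z_j)$. It changes sign when two variables are exchanged. It tends to $\prod_{i<j}(1-\partial_{x_i}+\partial_{x_j})$ as all $z_{i+1}/z_i\to0$.

**(d) Spherical transform** [10, Ch. XIV; 15, Ch. IV]. Let $\Omega$ be the cone of positive definite matrices in the class. Its invariant measure has radial part $d\mu=\Lambda(s)^{2k}\prod_ids_i/s_i$ on $s_1>\dots>s_N$. In the variables $s$, the $D_q$ are the radial parts of the invariant differential operators of $\Omega$.

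The function $\varphi_\xi$ is symmetric in $\xi$. For radial $f\in C_c^\infty(\Omega)$, the transform $\hat f(\xi)=\int f\varphi_\xi\,d\mu$ is entire. There is an $R$ such that, for every $m$,

$$
|\hat f(\xi)|\le C_m(1+|\xi|)^{-m}e^{R|\operatorname{Re}\xi|},\qquad
f=\frac1{N!}\int_{(0)}\frac{\hat f(\xi)\,\varphi_{-\xi}}{c(\xi)c(-\xi)}\,[d\xi]. \tag{S2}
$$

The transform turns convolutions into products, and $\widehat{D_qf}(\xi)=q(-\xi)\hat f(\xi)$. For real $\eta$ and ordered $s$, Harish-Chandra's estimate gives

$$
\varphi_\eta(s)\le C(1+|\log s|)^{C}\,e^{|\eta||\log s|}\,s^{-k\delta}. \tag{S3}
$$

If $\eta$ is strictly dominant, then $s^{k\delta-\eta}\varphi_\eta(s)$ lies between two positive constants for all ordered $s$ [16]. It tends to $c(\eta)$ as all $s_{i+1}/s_i\to0$.

**(e) Polynomials on the matrix space** [10, Ch. XI]. Under $H\mapsto U\cdot H$, the holomorphic polynomials on the class split into pairwise inequivalent irreducible spaces $\mathcal P_\lambda$, generated by $d^\lambda$. The reproducing kernel of $\mathcal P_\lambda$ is a positive multiple of $P_\lambda(H_1H_2^\dagger)$.

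We also need the standard uniform bound on the series (3). Let $\mathcal T$ be the set of $\xi$ whose real part lies within distance $1/4$ of the dominant cone. On $\mathcal T$, we have $|\gamma\cdot\gamma+2\gamma\cdot\xi|\ge|\gamma|^2/2$. For strictly dominant $v$, the sum $\sum_{\alpha,m}me^{-m\alpha\cdot v}$ is finite. Induction in Eq. (3) then gives $|a_\gamma|\le C_ve^{\gamma\cdot v}$, uniformly on $\mathcal T$.

Thus $z^\xi\Psi(z;\xi)$ is holomorphic in $\xi\in\mathcal T$ and bounded there, locally uniformly in $z\in\mathcal C$. It tends to one as all $z_{i+1}/z_i\to0$.

### II. From unitary invariance to the Calogero–Sutherland system

#### A. Moments and intertwining

By (e), $U\mapsto P_\lambda(H_1(U\cdot H_2))$ is a matrix coefficient of $\mathcal P_\lambda$. The two vectors involved have squared norms proportional to $P_\lambda(s(H_1))$ and $P_\lambda(s(H_2))$. Schur orthogonality gives Eq. (7) up to a constant depending on $\lambda$. At $H_1=H_2=1$ we obtain the circular ensemble, and (a) fixes the constant.

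By the Takagi, singular value, and Youla decompositions, an invariant ensemble conditioned on $s$ has the law of $U\cdot\Sigma$. Its eigenvalues are those of $\Sigma W$ with $W$ circular. The formula $(Mu)(S)=\mathbb E\,u(U\cdot S^{1/2})$, $S\in\Omega$, defines a continuous map from $C^\infty(\mathbb C^N)$ to the smooth radial functions on $\Omega$.

The $D_q$ preserve symmetric polynomials, so they have polynomial coefficients in the coordinates $e$. Equation (7) with $H_1=1$ proves Eq. (8) on each product $P_\lambda\overline{P_\nu}$. These products span a dense subspace of $C^\infty(\mathbb C^N)$. Hence Eq. (8) holds for all smooth $u$.

#### B. Minors of the circular ensembles

Let all $s_{i+1}/s_i\to0$. Expanding in principal minors gives, uniformly in $W$,

$$
e_j(\Sigma W)=\sqrt{s_1\cdots s_j}\,\big[d_j(W)+o(1)\big]. \tag{S4}
$$

By (a), it follows that $s^{-\lambda/2}P_\lambda(\Sigma W)\to d(W)^\lambda$. For partitions $\lambda=\xi-k\delta$, Eq. (7) therefore yields

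$$
\mathbb E\,|d(W)|^{2(\xi-k\delta)}=\frac{c(\xi)n(\xi)}{n(k\delta)}=\text{const}\times\prod_{i<j}\frac{\Gamma(\xi_{ij}+1-k)}{\Gamma(\xi_{ij}+1)}. \tag{S5}
$$

The right side equals $\mathbb E\prod_{i<j}B_{ij}^{\lambda_i-\lambda_j}$ for independent variables $B_{ij}\sim\mathrm{Beta}(k(j-i-1)+1,k)$. The exponents $\lambda_l-\lambda_{l+1}$ range over all nonnegative integers, and a compactly supported law is determined by its moments. So $(|d_l(W)|^2)_l$ has the law of $(\prod_{i\le l<j}B_{ij})_l$. In particular, the $d_l(W)$ are almost surely nonzero, and Eq. (S5) holds whenever $\operatorname{Re}\xi_{ij}>k-1$ for all $i<j$.

#### C. The moduli are distinct

Fix positive $s_i$, not all equal. The discriminant of the $N^2$ numbers $z_a\bar z_b$ is a polynomial in $e$ and $\bar e$. It is therefore real analytic on the connected manifold of circular matrices $W$. It vanishes whenever two moduli agree, so it suffices to find one $W$ at which it does not vanish.

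Choose a diagonal unitary $\Phi$ with generic phases, and let $z_a^0$ be the eigenvalues of $\Sigma\Phi$. The numbers $z_a^0\bar z_b^0$ with $a\ne b$ are then distinct and nonreal. Take $W=\Phi^{1/2}e^{i\varepsilon Y}\Phi^{1/2}$, where $Y$ is real symmetric with zero diagonal. In class AII†, both $\Phi$ and $Y$ are tensored with $I_2$. Second-order perturbation theory gives

$$
|z_a|^2=s_a\Big[1-\varepsilon^2\sum_{b\ne a}Y_{ab}^2\,\frac{s_a-s_b}{|z_a^0-z_b^0|^2}\Big]+O(\varepsilon^3).
$$

If $s_a=s_{a'}$ with $a\ne a'$, the two sums involve disjoint, nonempty sets of entries of $Y$. For generic $Y$ and small $\varepsilon\ne0$, all $N^2$ numbers are thus distinct. This proves the first assertion of the Theorem.

#### D. Reduction to smooth weights

For $u\in C_c^\infty(\mathcal C)$, put

$$
\tilde u(\xi)=\int_{\mathcal C}u\,|\Lambda|^{2k}\,\Psi(z;\xi)\Psi(\bar z;\xi)\,d^\times z.
$$

Sections III and IV show that, for every radial $f\in C_c^\infty(\Omega)$,

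$$
\int f\,Mu\,d\mu=\frac1{n(k\delta)}\int_{(k\delta)}\hat f(\xi)\,n(\xi)\,\tilde u(\xi)\,[d\xi]. \tag{S6}
$$

This identity implies the Theorem. On the contour, $\tilde u$ is bounded, and integration by parts gives $(\xi\cdot\xi)^m\tilde u=\widetilde{D_2^mu}$. So $\tilde u$ decays faster than any power. Moreover $|\varphi_\xi|\le1$ there, and $n$ is bounded by Stirling's formula. Since $f$ is arbitrary, Fubini's theorem and continuity in $s$ give

$$
(Mu)(s)=\frac1{n(k\delta)}\int_{(k\delta)}\varphi_\xi(s)\,n(\xi)\,\tilde u(\xi)\,[d\xi]
$$

for every positive $s$. Now average over $s$, and use $\mathbb E\,u=N!\int_{\mathcal C}u\rho\prod_id^2z_i$ together with the value of $n(k\delta)$. The result is Eq. (5). The statement for integrable $\chi$ follows from the uniform bound on $\Psi$.

### III. Class AII†: algebraic solution

Set $k=2$ and $\Pi(\xi)=\prod_{i<j}(\xi_{ij}^2-1)$, and define the smooth function

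$$
g(y)=\int_{(2\delta)}\frac{\hat f(\xi)}{\Pi(\xi)}\,e^{-\xi\cdot y}\,[d\xi].
$$

#### A. Cancellation of residues

The argument in this subsection follows a device from the orthogonality theory of Baker–Akhiezer functions [17].

Let $\psi(x;\xi)=\mathcal De^{-\xi\cdot x}$. On $\mathcal C$ it has an expansion of the form (3), whose coefficients obey the same recursion and start with $\prod_{i<j}(1+\xi_{ij})$. Since $n(\xi)=\prod_{i<j}(\xi_{ij}+1)/(\xi_{ij}-1)$, on $\operatorname{Re}\xi=2\delta$ we have

$$
\frac{\psi(x;\xi)\,\psi(\bar x;\xi)}{\Pi(\xi)}=n(\xi)\,\Psi(z;\xi)\,\Psi(\bar z;\xi). \tag{S7}
$$

Let $w_\alpha$ be the transposition attached to a positive root $\alpha$. We claim that *the numerator on the left is unchanged by $\xi\mapsto w_\alpha\xi$ when $\xi\cdot\alpha=\pm1$.*

Take a generic $\xi$ with $\xi\cdot\alpha=-1$, so that $w_\alpha\xi=\xi+\alpha$. The factor $\gamma\cdot\gamma+2\gamma\cdot\xi$ vanishes only for $\gamma=0$ and $\gamma=\alpha$. A solution of the recursion is thus determined by these two coefficients. Both $\psi(x;\xi)$ and $\psi(x;\xi+\alpha)$ are solutions with coefficient zero at $\gamma=0$, and the second has a nonzero coefficient at $\gamma=\alpha$.

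Hence $\psi(x;\xi)=r\,\psi(x;w_\alpha\xi)$ for a constant $r$, and by analytic continuation this holds for all $x$ away from collisions. Replacing $x$ by $w_\alpha x$ and using the antisymmetry of $\mathcal D$ gives $r^2=1$. The claim follows by continuity in $\xi$.

For $z$ with distinct entries and real $\eta$ with all $|\eta_{ij}|>1$, consider

$$
F_\eta(z)=\int_{(\eta)}\frac{\hat f(\xi)\,\psi(x;\xi)\,\psi(\bar x;\xi)}{\Pi(\xi)}\,[d\xi].
$$

By Eq. (S2) and Cauchy's theorem, $F_\eta$ depends only on the ordering of $\eta$. To pass to an adjacent ordering, move $\operatorname{Re}\xi\cdot\alpha$ from $2$ to $-2$ while keeping all other $|\eta_{ij}|$ large. Only the poles at $\xi\cdot\alpha=\pm1$ are crossed. The factor $1/((\xi\cdot\alpha)^2-1)$ has opposite residues there. The rest of the integrand takes equal values at the two poles, by the claim and the symmetry of $\hat f$. The residues cancel.

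So $F_\eta=F=\mathcal D\bar{\mathcal D}g$ is independent of $\eta$. It is symmetric in $z$, because $F_\eta(wz)=F_{w^{-1}\eta}(z)$.

If $|y|>R$, choose a unit vector $\eta_0$ with distinct entries and $\eta_0\cdot y>R$. Taking $\eta=t\eta_0$ with $t\to\infty$ and using Eq. (S2), we find

$$
F(z)=0\qquad\text{for }|y|>R. \tag{S8}
$$

#### B. Extension across collisions

Let $\mathcal G=\mathcal D^{T}\circ\Lambda^2$. Transposing (c) gives $\mathcal GD_q=q(\partial_x)\mathcal G$. Thus $\mathcal GP_\lambda$ is an antisymmetric joint eigenfunction of all the $q(\partial_x)$. Its leading term on $\mathcal C$ fixes it:

$$
\mathcal GP_\lambda=\prod_{i<j}(1+\xi_{ij})\sum_w\operatorname{sgn}(w)\,z^{w\xi},\qquad \xi=\lambda+2\delta. \tag{S9}
$$

Write $\mathcal G=\sum_mb_m(z)\partial_e^m$. Applying Eq. (S9) to monomials in $e$ shows, by induction on $m$, that the $b_m$ are Laurent polynomials. Consequently,

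$$
T(u)=\frac1{N!\,n(2\delta)}\int_{(\mathbb C^\times)^N}g(y)\,\mathcal G\bar{\mathcal G}u\;d^\times z \tag{S10}
$$

defines a distribution on all of $\{e_N\ne0\}$, collisions included.

For $u$ supported away from collisions, integration by parts replaces the integrand by $u|\Lambda|^4F$. By Eq. (S7) and the symmetry of $F$, $T(u)$ is the right side of Eq. (S6) when $u\in C_c^\infty(\mathcal C)$. Since $g$ depends only on $x+\bar x$, we also have

$$
T\big((D_2-\bar D_2)u\big)=0. \tag{S11}
$$

We now show that *$T$ vanishes on $|y|>R$.* By Eq. (S8), its support in that region consists of collision points. We exclude these by counting transverse orders, in the manner of Harish-Chandra's treatment of invariant eigendistributions.

Suppose the support in that region is nonempty, and choose a point of it with the largest number of distinct eigenvalues. Group the coinciding $x_i$ into clusters, with means $\zeta$ and deviations $t_i$ from the means. Local coordinates for $e$ are the means and the cluster power sums $\sum t_i^j$, with $j$ between two and the cluster size. By the choice of the point, the nearby support lies in $\{t=0\}$.

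Locally $T$ has finite order. Hence there is a least $m\ge0$ such that $T$ annihilates all local test functions vanishing to order greater than $m$ in $(t,\bar t)$. By Taylor expansion, $T(ap)\ne0$ for some test function $a(\zeta,\bar\zeta)$ and some polynomial $p$ in the power sums and their conjugates, homogeneous of degree $m$ in $(t,\bar t)$. A cutoff equal to one near $t=0$ is understood.

By Eq. (S1), $D_2=L+D'$, where $D'$ lowers the order of vanishing by at most one, and

$$
L=\nabla_t^2+2k\sum_{\substack{i<j\\ \text{same cluster}}}\frac{\partial_{t_i}-\partial_{t_j}}{t_i-t_j}.
$$

This is the Dunkl Laplacian on polynomials that are symmetric within clusters. For $k\ge0$, Dunkl's harmonic decomposition shows that it maps degree $j+2$ onto degree $j$ [18].

Choose a graded right inverse $L^{-1}$ acting on the holomorphic variables. The finite sum $p'=\sum_{j\ge0}L^{-j-1}\bar L^jp$ has degree $m+2$ and satisfies $(L-\bar L)p'=p$. Equation (S11) with $u=ap'$ then gives $T(ap)=0$, a contradiction.

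#### C. Identification by moments

Since $T$ has compact support, it extends to all smooth $u$. Let $g_0(y)=\int_{(0)}\hat f(\xi)e^{-\xi\cdot y}[d\xi]$. This function is compactly supported, equals $\Pi(-\partial_y)g$, and satisfies $\int g_0e^{\xi\cdot y}dy=\hat f(\xi)$. The polynomial $\Pi$ is symmetric, so

$$
T(D_\Pi u)=\frac1{N!\,n(2\delta)}\int g_0\,\mathcal G\bar{\mathcal G}u\;d^\times z.
$$

Both sides are compactly supported distributions, so we may take $u=P_\lambda\overline{P_\nu}$. Insert Eq. (S9). Integration over the phases leaves only the terms with $\lambda=\nu$ and equal permutations. With $\xi=\lambda+2\delta$, we have $\Pi(\xi)\neq0$ and

$$
T(P_\lambda\overline{P_\nu})=\delta_{\lambda\nu}\frac{\prod_{i<j}(1+\xi_{ij})^2}{\Pi(\xi)\,n(2\delta)}\hat f(\xi)=\delta_{\lambda\nu}\frac{n(\xi)}{n(2\delta)}\hat f(\xi).
$$

By Eq. (7), this equals $\int f\,M(P_\lambda\overline{P_\nu})\,d\mu$. Compactly supported distributions that agree on polynomials are equal. This proves Eq. (S6) in class AII†.

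The same calculation proves it in class A. There one takes $k=1$, $\mathcal D=\Pi=1$, and $\mathcal G=\Lambda$, and compact support is immediate because $g=g_0$.

### IV. Class AI†: scattering solution

Set $k=1/2$. For $u\in C_c^\infty(\mathcal C)$ and $|\operatorname{Re}\xi|<1/4$, we study

$$
\Theta_\xi(u)=\int(Mu)\,\varphi_{-\xi}\,d\mu. \tag{S12}
$$

#### A. Convergence

The estimate below reflects the strong temperedness, in the terminology of Ref. [19], of the pair $\mathrm O(N,\mathbb C)\subset\mathrm{GL}(N,\mathbb C)$.

Write $G\cdot H=GHG^T$ for $G\in\mathrm{GL}(N,\mathbb C)$, and abbreviate $\varphi_\xi(s(H))$ to $\varphi_\xi[H]$. Let $\varphi^{\mathrm A}$ be the spherical function of class A. Then

$$
\int\varphi_\xi[GU\cdot H]\,dU=\varphi^{\mathrm A}_{2\xi}(G^\dagger G)\,\varphi_\xi[H]. \tag{S13}
$$

To prove this, first let $\xi=\lambda+\delta/2$. By (e), the integrand is a squared norm $\|\pi(GU)v_H\|^2$ in the irreducible representation $\pi$ of highest weight $2\lambda$. Its average is $\|v_H\|^2\operatorname{Tr}\pi(G^\dagger G)/\dim\pi$, which is the right side.

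By Eq. (1), each side of Eq. (S13) has the form $\int\prod_jt_j^{\lambda_j-\lambda_{j+1}}d\sigma(t)$, with $\sigma$ a compactly supported measure on $(0,\infty)^N$. The two measures have equal moments. They therefore coincide, and Eq. (S13) holds for all complex $\xi$.

The measure $dm=|\det H|^{-N-1}dH$ is invariant under $\mathrm{GL}(N,\mathbb C)$, and its radial part is a multiple of $\mu$. Every $H$ with $u(H)\neq0$ has the form $h\cdot Z$, with $h\in\mathrm O(N,\mathbb C)$ and $Z$ in a fixed compact set of invertible diagonal matrices.

Let $E$ be the compact set of all $Uh\cdot Z$, with $U$ unitary, $Z$ in that set, and $h$ in a compact neighborhood of the identity. Then $|u(H)|\le C\int_{\mathrm O(N,\mathbb C)}1_E(h^{-1}\cdot H)\,dh$. For real $\eta$, Eq. (S13) gives

$$
\int|u(H)|\,\varphi_\eta[H]\,dm\le C\int_{\mathrm O(N,\mathbb C)}\varphi^{\mathrm A}_{2\eta}(h^\dagger h)\,dh\;\int_E\varphi_\eta[H]\,dm.
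$$

The eigenvalues of $h^\dagger h$ are $e^{\pm2b_a}$, with $b_1\ge\dots\ge b_{\lfloor N/2\rfloor}\ge0$, together with $1$ if $N$ is odd. The radial Haar density is the product of $\sinh^2$ over the positive roots of $\mathfrak{so}(N)$. It is at most $Ce^{2\sum_a(N-2a)b_a}$. By Eq. (S3),

$$
\varphi^{\mathrm A}_{2\eta}(h^\dagger h)\le C(1+|b|)^C\,e^{4\sqrt2|\eta||b|}\,e^{-2\sum_a(N+1-2a)b_a}.
$$

The product of these two bounds is integrable for $|\eta|<1/4$. Hence Eq. (S12) converges absolutely and defines a measure on $\mathcal C$. It is holomorphic and symmetric in $\xi$, and bounded on $\operatorname{Re}\xi=0$.

#### B. Channel selection

Let $v=Mu$. Both $v$ and $D_qv=MD_qu$ are integrable against $\varphi_{-\operatorname{Re}\xi}$. Transform the identity $(D_qv)*f_0=v*(D_qf_0)$, where $f_0$ is a radial test function with $\hat f_0(-\xi)\ne0$. Together with Eq. (8), this gives

$$
\Theta_\xi(D_qu)=\Theta_\xi(\bar D_qu)=q(\xi)\,\Theta_\xi(u).
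$$

Writing $\Theta_\xi=\theta_\xi|\Lambda|^{2k}d^\times z$ and using (b), we obtain $I_q\theta_\xi=\bar I_q\theta_\xi=q(-\xi)\theta_\xi$.

As in Ref. [8], the system is elliptic because the first $N$ power sums have no common nonzero root. Explicitly, if $I_l$ denotes the operator of the $l$th power sum, $\theta_\xi$ is an eigenfunction of the elliptic operator $\sum_{l\le N}(\bar I_lI_l)^{N!/l}$. So $\theta_\xi$ is real analytic, and locally we may treat $z$ and $\bar z$ as independent variables.

If $\xi$ has distinct entries, (b) shows that $\theta_\xi$ is a linear combination of the products $\Psi(z;w\xi)\Psi(\bar z;w'\xi)$. Rotating $z_i$ once around the origin multiplies such a product by $e^{-2\pi i[(w\xi)_i-(w'\xi)_i]}$. Single-valuedness therefore forces $w=w'$. This diagonal pairing is familiar from hypergeometric functions of the complex field [20]. Using the symmetry in $\xi$, we obtain

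$$
\Theta_\xi(u)=\sum_wA(w\xi)\,\tilde u(w\xi) \tag{S14}
$$

with a single function $A$. By linear independence and Cramer's rule, $A$ is holomorphic on the connected set where $|\operatorname{Re}\xi|<1/4$ and the entries are distinct.

#### C. The amplitude

Take a real, strictly dominant $\eta$ with $|\eta|<1/4$, and a nonzero function $\omega\ge0$ in $C_c^\infty(\mathbb R^N)$. For large $t$, the function $u_t(z)=\omega(y-t\delta)$ belongs to $C_c^\infty(\mathcal C)$. We compute the asymptotics of $\Theta_{-\eta}(u_t)$ in two ways.

First, the identity permutation dominates in Eq. (S14), so

$$
\lim_{t\to\infty}e^{-t(\eta+k\delta)\cdot\delta}\,\Theta_{-\eta}(u_t)=A(-\eta)\int\omega(y)\,e^{(\eta+k\delta)\cdot y}\,dy. \tag{S15}
$$

Second, substitute $s=e^{t\delta+v}$ in Eq. (S12). The quantity under the limit becomes $\int K_{t,\eta}(v)\,dv$, where

$$
K_{t,\eta}(v)=e^{-t(\eta+k\delta)\cdot\delta}\,(Mu_t)(s)\,\varphi_\eta(s)\,\Lambda(s)^{2k}\ \ge0
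$$

for ordered $s$, and $K_{t,\eta}=0$ otherwise.

By Eq. (S4) and Rouché's theorem, the eigenvalues of $\Sigma W$ satisfy $z_j/\sqrt{s_j}\to d_j(W)/d_{j-1}(W)$ almost surely, with $d_0=1$. Put $Y_j=\log|d_j(W)/d_{j-1}(W)|^2$. Then (d) gives the locally bounded convergence

$$
K_{t,\eta}(v)\to c(\eta)\,e^{(\eta+k\delta)\cdot v}\,\mathbb E\,\omega(v+Y).
$$

We must check that no mass escapes to infinity. Let $\eta'=\eta\pm\varepsilon\epsilon_i$ with $\varepsilon$ small. The two-sided bound in (d) gives $e^{\pm\varepsilon v_i}K_{t,\eta}\le CK_{t,\eta'}$. By Eq. (S15) at $\eta'$, the integral of $K_{t,\eta'}$ stays bounded. Thus the $K_{t,\eta}$ have uniformly bounded exponential moments, and the limit may be taken under the integral.

Comparison with Eq. (S15) gives $A(-\eta)=c(\eta)\,\mathbb E\,e^{-(\eta+k\delta)\cdot Y}$. Since $|\eta_{ij}|<1/2$, Eq. (S5) applies at $\xi=-\eta$. By analytic continuation,

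$$
A(\xi)=c(\xi)\,c(-\xi)\,\frac{n(\xi)}{n(k\delta)}. \tag{S16}
$$

#### D. The wave packet

Insert the inversion formula (S2) into $\int fMu\,d\mu$. Subsection A justifies exchanging the integrals. The product $c(\xi)c(-\xi)$ is symmetric, so Eqs. (S14) and (S16) give

$$
\int f\,Mu\,d\mu=\frac1{N!}\int_{(0)}\frac{\hat f(\xi)\,\Theta_\xi(u)}{c(\xi)c(-\xi)}\,[d\xi]
=\frac1{n(k\delta)}\int_{(0)}\hat f(\xi)\,n(\xi)\,\tilde u(\xi)\,[d\xi].
$$

Along $\operatorname{Re}\xi=\tau k\delta$, $0\le\tau\le1$, the functions $n$ and $\tilde u$ are holomorphic and bounded, and $\hat f$ decays rapidly. We may therefore move the contour to $\operatorname{Re}\xi=k\delta$, as in the proof of the spherical Paley–Wiener theorem [15]. This proves Eq. (S6) in class AI† and completes the proof of the Theorem. ∎
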